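# Accepting one's own offer: A short derivation of the optimal Ultimatum strategy under spite and moral concerns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juan-Bartroli and Rivero-Wildemauwe (2025) divide the optimal Ultimatum Game strategies of a spiteful and morally concerned player into three regions. This paper gives a short proof of their characterization that takes no derivatives. It rests on one inequality: the net gain from being willing to accept one's own offer rises strictly with the degree of morality. As in their model, utility of money is strictly concave, and the opponent is believed never to offer or demand more than half the pie. Their concavity assumption on the objective is weakened to single-peakedness and full support. One clause of the original statement lacks a condition. I supply it and show by example that it cannot be dropped.

**JEL codes:** C78, D64, D91

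## 1 Introduction

A person who bargains must decide both what to offer and what to accept. The Ultimatum Game (UG) of Güth et al. (1982) isolates these two decisions. Juan-Bartroli and Rivero-Wildemauwe (2025), henceforth JR, study a player who makes both before learning her role. She dislikes earning less than her opponent, with intensity $\alpha$. She also puts weight $\kappa$ on what she would earn if the opponent copied her strategy. This moral term links the two decisions, since it vanishes if she would reject her own offer.

JR's main result, their Proposition 1, says which of three strategies is optimal at each $(\alpha,\kappa)$. The delicate step is to show that two optimized utilities cross only once as $\kappa$ grows. JR apply the envelope theorem to each, differentiate a first-order condition implicitly, and sign a second derivative. They conclude that one utility is decreasing and the other convex. These two properties alone do not exclude several crossings.

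**Results:** Call a strategy *consistent* if it accepts its own offer. For each fixed offer, I write down the net gain from consistency. A unit increase in $\kappa$ raises the moral benefit by at least the utility of the whole pie. It raises the cost of accepting unwanted offers by at most the utility of half the pie. The net gain therefore increases at every offer, and so does its maximum. This gives a single crossing without tracking how any optimizer moves. The three regions then follow in a few lines (Proposition 1).

The argument uses Assumptions 1–3 below: concave utility of money, beliefs concentrated below the equal split, and a single-peakedness and support condition. JR's assumptions imply all three. The conclusion is theirs, with one necessary correction. Their first two regions can overlap and prescribe different strategies, and on the overlap the first prescription is the right one (Example 1).

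**Related literature:** The model, the candidate strategies and the cutoffs are due to JR, and theirs is the only earlier proof I know of. Parts (a) and (b) of Lemma 1 also appear in their argument and are proved again here. The social preferences come from Fehr and Schmidt (1999), who derive the responder's threshold for linear utility and no moral concern. The moral term comes from Alger and Weibull (2013), and van Leeuwen and Alger (2024) estimate the two motives jointly. Alger and Weibull (2012) and Juan-Bartroli and Karagözoğlu (2024) study bargaining equilibria among moral players. Comparing objectives across parameter values, instead of differentiating optimizers, is a standard idea from monotone comparative statics (Topkis, 1978; Milgrom and Shannon, 1994). No theorem from these papers is used. The new ingredients are the gain function (3) and the bound (4).

**Outline:** Section 2 recalls the model, Section 3 states the results, and Section 4 closes. Appendix A holds the proofs. Appendix B verifies the example and gives a sufficient condition for Assumption 3.

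## 2 Theoretical Framework

### 2.1 The Ultimatum Game

The pie has size $w>0$, and $h=w/2$ is the equal split. A strategy is a pair $(x_1,x_2)\in[0,w]^2$. As proposer the player offers $x_1$, and as responder she accepts exactly the offers of at least $x_2$. The strategy is *consistent* if $x_1\ge x_2$. Her beliefs about the opponent's threshold and offer have distribution functions $F$ and $G$, respectively.

### 2.2 Preferences

The player has utility of money $v$, degree of spite $\alpha\ge0$ and degree of morality $\kappa\in[0,1]$.

**Assumption 1.** *The function $v$ is continuous, strictly increasing and strictly concave on $[0,w]$, with $v(0)=0$.*

**Assumption 2.** *The functions $F$ and $G$ are continuous, equal $0$ at $0$, and equal $1$ at $h$.*

Accepting an offer $y$ is worth
$$\phi(y)=(1-\kappa)v(y)-\alpha\,[v(w-y)-v(y)].$$
The proposer's payoff, the responder's payoff and the moral payoff are
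$$P(x)=v(w-x)F(x),\qquad R(x)=\int_x^w\phi\,dG,\qquad M(x)=v(x)+v(w-x).$$
A strategy is *optimal* if it maximizes
$$u(x_1,x_2)=(1-\kappa)P(x_1)+R(x_2)+\kappa\,\mathbf 1_{\{x_1\ge x_2\}}M(x_1)\tag{1}$$
over $[0,w]^2$. Since $G$ has no mass above $h$, this is JR's equation (2).

By symmetry and strict concavity, $M$ rises strictly on $[0,h]$ and falls strictly on $[h,w]$. In particular, $M\ge M(0)=v(w)$.

## 3 Theoretical Results

### 3.1 Preliminary Analysis

Let $A_\kappa=(1-\kappa)P+\kappa M$. Call a function *single-peaked* if it rises strictly up to its maximizer and falls strictly afterwards.

**Assumption 3.** *The function $G$ is strictly increasing on $[0,h]$, and $A_\kappa$ is single-peaked on $[0,w]$ for every $\kappa\in[0,1]$.*

Section 3.3 shows that JR's concavity assumption implies this one. The following notation is theirs.

**Definition 1** (*Candidates*). The points $x_s$, $\tilde x_1$ and $\underline x_2$ maximize $P$, $A_\kappa$ and $R$ on $[0,w]$, respectively. The symbol $\hat x$ denotes any maximizer of $u(x,x)$.

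Both $P$ and $M$ fall strictly on $[h,w]$, so $x_s,\tilde x_1\le h$. Also $x_s>0$, because $P(0)=0<P(h)$.

**Definition 2** (*Spite cutoffs*). Let $r(x)=v(x)/[v(w-x)-v(x)]$ for $0\le x<h$, and $r(h)=+\infty$. For $\kappa<1$, set
$$\tilde\alpha(\kappa)=(1-\kappa)\,r(\tilde x_1),\qquad \bar\alpha=\tilde\alpha(0)=r(x_s)>0.$$

Without the moral term, the highest attainable value of (1) is
$$V=(1-\kappa)P(x_s)+R(\underline x_2).\tag{2}$$
I measure consistent strategies against this benchmark.

**Definition 3** (*Gain from consistency*). With $\phi^-=\max\{-\phi,0\}$, let
$$\Gamma_\kappa(x)=\kappa M(x)-(1-\kappa)\,[P(x_s)-P(x)]-\int_x^w\phi^-\,dG,\tag{3}$$
and let $D(\kappa)=\max_{x\in[0,w]}\Gamma_\kappa(x)$.

The first term of (3) is the moral benefit. The second is the cost of offering $x$ instead of $x_s$. The third is the cost of accepting those offers above $x$ that the player would rather refuse.

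**Lemma 1.** *Under Assumptions 1–3, let $\kappa<1$.*

*(a) The unique maximizer $\underline x_2$ of $R$ is the zero of $\phi$. For $x\in[0,h]$, we have $\underline x_2\le x$ if and only if $\alpha\le(1-\kappa)r(x)$.*

*(b) If $x_1<x_2$, then $u(x_1,x_2)\le V$, with equality if and only if $(x_1,x_2)=(x_s,\underline x_2)$.*

*(c) If $x_1\ge x_2$, then $u(x_1,x_2)\le V+\Gamma_\kappa(x_1)$, with equality if and only if $x_2=\min\{x_1,\underline x_2\}$.*

The best consistent strategies thus yield $V+D(\kappa)$. It remains to find the sign of $D$.

**Lemma 2.** *Under Assumptions 1–3, for each $\alpha\ge0$ the function $D$ is strictly increasing on $[0,1]$ and has a unique zero $\tilde\kappa(\alpha)\in[0,1)$. Moreover, $\tilde\kappa(\alpha)=0$ if and only if $\alpha\le\bar\alpha$.*

### 3.2 The optimal strategy

**Proposition 1.** *Under Assumptions 1–3, let $\kappa<1$.*

*(a) If $\alpha\le\tilde\alpha(\kappa)$, the unique optimal strategy is $(\tilde x_1,\underline x_2)$, and $\tilde x_1\ge\underline x_2$.*

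*(b) Suppose $\alpha>\tilde\alpha(\kappa)$. If (i) $\alpha\le\bar\alpha$, or (ii) $\alpha>\bar\alpha$ and $\kappa>\tilde\kappa(\alpha)$, the optimal strategies are exactly the pairs $(\hat x,\hat x)$.*

*(c) If $\alpha>\bar\alpha$ and $\kappa\le\tilde\kappa(\alpha)$, then $(x_s,\underline x_2)$ is optimal, and $x_s<\underline x_2$. It is the only optimal strategy when $\kappa<\tilde\kappa(\alpha)$.*

*(d) If $\alpha>\bar\alpha$, then $u(\hat x,\hat x)=u(x_s,\underline x_2)$ if and only if $\kappa=\tilde\kappa(\alpha)$.*

*In the remaining case $\kappa=1$, the unique optimal strategy is $(\hat x,\hat x)=(h,h)$ if $\alpha>0$. If $\alpha=0$, the optimal strategies are the pairs $(h,x_2)$ with $x_2\le h$.*

Parts (a)–(c) are the three regions. Part (d) shows that $\tilde\kappa$ is the same cutoff as JR's, which they define by that indifference. Each cutoff settles one question. The cutoff $\tilde\kappa$ determines whether consistency is worth its cost, and $\tilde\alpha$ determines whether the constraint $x_1\ge x_2$ binds.

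### 3.3 Relation with the original results

**The assumptions.** Assumptions 1 and 2 are part of JR's setting. JR's Assumption 4 asks that $u$ be continuous, and strictly concave on each side of the diagonal. This cannot hold literally, since $u$ jumps at the diagonal when $\kappa>0$ and $R$ is constant on $[h,w]$. I use only its consequence that $u$ is strictly concave on each side of the diagonal within $[0,h]^2$.

If that holds for some $\kappa<1$, then $P$ and $R$ are strictly concave on $[0,h]$. Hence $R$, and therefore $G$, is constant on no subinterval of $[0,h]$. Every $A_\kappa$ is strictly concave on $[0,h]$ and strictly decreasing afterwards, so Assumption 3 holds. The function $u(x,x)=A_\kappa(x)+R(x)$ has the same shape, so under JR's assumption $\hat x$ is unique.

**The statement.** Proposition 1 adds the boundary $\alpha=\bar\alpha$ to clause (i) and records the tie at $\kappa=\tilde\kappa(\alpha)$. The substantive difference is that JR state clause (ii) without requiring $\alpha>\tilde\alpha(\kappa)$.

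That requirement is automatic when $\tilde\alpha(\kappa)\le\bar\alpha$. Nothing is lost at $\alpha=\tilde\alpha(\kappa)$ either: there $\tilde x_1=\underline x_2$, so the optimum in (a) is $(\hat x,\hat x)$. But if $\bar\alpha<\alpha<\tilde\alpha(\kappa)$, the unique optimum has $\tilde x_1>\underline x_2$. JR's second and third cases instead assert $x_1\le x_2$ whenever $\alpha>\bar\alpha$. The added condition therefore removes only false instances of the statement. Such instances occur.

**Example 1.** Let $w=10$ and $v(x)=\ln(1+x)$. On $[0,5]$, let $F(x)=1-(1-x/5)^{10}$ and $G(x)=x/5$. Take $\alpha=1$ and $\kappa=1/2$. Then $u$ is strictly concave on each side of the diagonal within $[0,5]^2$, and $\bar\alpha<\alpha<\tilde\alpha(\kappa)$.

**The consequences.** The gain function also recovers JR's conclusions that spite causes rejections and that morality amplifies them. Assumptions 1–3 remain in force.

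**Corollary 1.** *For $\kappa<1$, an optimal threshold is positive if and only if $\alpha>0$.*

**Corollary 2.** *Fix $\alpha$, and let $\kappa$ range over $(\tilde\kappa(\alpha),1)$, or over $[0,1)$ if $\alpha\le\bar\alpha$. Every optimal strategy is consistent, and optimal offers and thresholds are nondecreasing in $\kappa$.*

JR report without proof that $\tilde\kappa$ generally increases and $\tilde\alpha$ generally decreases (their footnote 20). Example 1 shows that the second property can fail. The first always holds in the weak sense.

**Corollary 3.** *The cutoff $\tilde\kappa(\alpha)$ is nondecreasing in $\alpha$.*

## 4 Conclusions

Once the offer is fixed, the best consistent threshold is explicit, and the gain from consistency can be compared directly across degrees of morality. The gain rises because a player facing her own strategy counts both shares of the pie, while an unwanted offer is at most half of it. Under Assumptions 1–3, this comparison yields JR's three regions, with the first taking priority wherever it overlaps the second.

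## Appendix A: Mathematical proofs

### A.1 Proof of the characterization

**Proof of Lemma 1.** (a) The function $\phi$ is continuous and strictly increasing, with $\phi(0)\le0<\phi(h)$. It therefore has a unique zero, which lies in $[0,h)$. Since $G$ is strictly increasing on $[0,h]$, the function $R$ rises strictly up to this zero, falls strictly from there to $h$, and is constant afterwards. So the zero is $\underline x_2$. Finally, $\underline x_2\le x$ means $\phi(x)\ge0$, which rearranges to $\alpha\le(1-\kappa)r(x)$.

(b) Here $u=(1-\kappa)P(x_1)+R(x_2)$, and the two terms have unique maximizers $x_s$ and $\underline x_2$.

(c) Here $u=A_\kappa(x_1)+R(x_2)$. On $[0,x_1]$, the unique maximizer of $R$ is $\min\{x_1,\underline x_2\}$, where $R$ equals $R(\underline x_2)-\int_{x_1}^w\phi^-\,dG$. Adding $A_\kappa(x_1)$ gives $V+\Gamma_\kappa(x_1)$. ∎

**Proof of Lemma 2.** Fix $x$ and raise $\kappa$ by $\delta>0$. In (3), the moral benefit rises by $\delta M(x)\ge\delta v(w)$. The first cost does not rise, since $P(x_s)\ge P(x)$. The second cost rises by at most $\delta v(h)$, since $\phi(y)$ falls by $\delta v(y)$ and $G$ is concentrated on $y\le h$. Hence
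$$\Gamma_{\kappa+\delta}(x)-\Gamma_\kappa(x)\ \ge\ \delta\,[v(w)-v(h)]\ >\ 0\qquad\text{for every }x.\tag{4}$$
So $D$ is strictly increasing. It is continuous because $\Gamma$ is continuous on the compact set $[0,1]\times[0,w]$.

Now $D(1)\ge\Gamma_1(h)=M(h)>0$. Also $D(0)\le0$, since only the two costs remain at $\kappa=0$. Thus $D$ has a unique zero in $[0,1)$. At $\kappa=0$, both costs vanish exactly when $x=x_s\ge\underline x_2$. By Lemma 1(a), $D(0)=0$ is therefore equivalent to $\alpha\le\bar\alpha$. ∎

**Proof of Proposition 1.** (a) Every strategy satisfies
$$u(x_1,x_2)\le A_\kappa(x_1)+R(x_2)\le A_\kappa(\tilde x_1)+R(\underline x_2).$$
The second inequality is strict except at $(\tilde x_1,\underline x_2)$. There the first is an equality, because $\tilde x_1\ge\underline x_2$ by Lemma 1(a).

(b) Lemma 1(a) gives $\tilde x_1<\underline x_2$. On $[\underline x_2,w]$, the function $\Gamma_\kappa$ equals $A_\kappa$ minus a constant, so it falls strictly. Its maximizers are thus at most $\underline x_2$. By Lemma 1(c), the best consistent strategies lie on the diagonal. They are therefore the pairs $(\hat x,\hat x)$, and
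$$u(\hat x,\hat x)=V+D(\kappa)\qquad\text{whenever }\tilde x_1<\underline x_2.\tag{5}$$
In case (i), $\tilde\kappa(\alpha)=0$, and $\kappa\ne0$ because $\tilde\alpha(0)=\bar\alpha\ge\alpha$. So in both cases $\kappa>\tilde\kappa(\alpha)$ and $D(\kappa)>0$. By Lemma 1(b), every inconsistent strategy is strictly worse.

(c) Since $\alpha>\bar\alpha\ge(1-\kappa)r(x_s)$, Lemma 1(a) gives $x_s<\underline x_2$. Hence $u(x_s,\underline x_2)=V$, and all other inconsistent strategies yield less. Consistent strategies yield at most $V+D(\kappa)$. By Lemma 2, $D(\kappa)\le0$, strictly so if $\kappa<\tilde\kappa(\alpha)$.

(d) As in (c), $x_s<\underline x_2$ and $u(x_s,\underline x_2)=V$. It suffices to show that $u(\hat x,\hat x)-V$ has the sign of $D(\kappa)$. If $\tilde x_1<\underline x_2$, this follows from (5). Otherwise $A_\kappa$ rises strictly on $[x_s,\underline x_2]$, and both quantities are positive:
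$$V+D(\kappa)\ \ge\ u(\hat x,\hat x)\ \ge\ A_\kappa(\underline x_2)+R(\underline x_2)\ >\ A_\kappa(x_s)+R(\underline x_2)\ \ge\ V.$$

Finally, let $\kappa=1$. Then $R\le0$, so $u\le M(h)$, with equality exactly when $x_1=h\ge x_2$ and $R(x_2)=0$. If $\alpha=0$, then $R$ vanishes identically. If $\alpha>0$, then $R<0$ on $[0,h)$. ∎

### A.2 Proofs of the corollaries

Let $\kappa<1$. Since $u(x_s,\underline x_2)\ge V$, Lemma 1 shows that an inconsistent optimum equals $(x_s,\underline x_2)$. A consistent optimum equals $(x,\min\{x,\underline x_2\})$ for some maximizer $x$ of $\Gamma_\kappa$. Any such $x$ lies in $[x_s,h]$, because $\Gamma_\kappa$ rises strictly on $[0,x_s]$ and falls strictly on $[h,w]$.

**Proof of Corollary 1.** Since $x_s>0$, an optimal threshold is positive exactly when $\underline x_2>0$. This means $\phi(0)=-\alpha v(w)<0$. ∎

**Proof of Corollary 2.** Consistency follows from $D(\kappa)>0$, or from Proposition 1(a) when $\kappa=0$. Take $\kappa<\kappa'$ in the stated range, and let $x$ and $x'$ maximize $\Gamma_\kappa$ and $\Gamma_{\kappa'}$. Adding the two optimality inequalities gives $H(x')\ge H(x)$, where $H=\Gamma_{\kappa'}-\Gamma_\kappa$. Showing the dependence of $\phi$ on $\kappa$,
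$$H(z)=(\kappa'-\kappa)\,[M(z)+P(x_s)-P(z)]-\int_z^w(\phi_{\kappa'}^--\phi_\kappa^-)\,dG.$$
The integrand is nonnegative, and $M-P$ rises strictly on $[x_s,h]$. So $H$ rises strictly there, and $x'\ge x$. The zero $\underline x_2$ of $\phi$ is also nondecreasing in $\kappa$, since $\phi_{\kappa'}\le\phi_\kappa$. Hence so is $\min\{x,\underline x_2\}$. ∎

**Proof of Corollary 3.** Raising $\alpha$ weakly lowers $\phi$ on $[0,h]$, and so weakly lowers $\Gamma_\kappa$ and $D$. Since $D$ is strictly increasing in $\kappa$, its zero cannot move left. ∎

## Appendix B: Examples

Nothing here is used in Appendix A.

**Verification of Example 1.** On $[0,5]$, the density of $F$ is $f(x)=2(1-x/5)^9$. Both
$$P'(x)=f(x)\ln(11-x)-\frac{F(x)}{11-x}\qquad\text{and}\qquad R'(x)=-\frac{\phi(x)}5$$
are strictly decreasing there. Since $M$ is strictly concave, $u$ has the stated concavity. Next,
$$P'(2)=2(0.6)^9\ln9-\frac{1-0.6^{10}}9<0.05-0.11<0.$$
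So $x_s<2$. As $r$ is strictly increasing, $\bar\alpha<r(2)=\ln3/(\ln9-\ln3)=1$. Finally,
$$2A_{1/2}'(3)=f(3)\ln8+\frac{1-F(3)}8>0.$$
So $\tilde x_1>3$, and $\tilde\alpha(1/2)>r(3)/2=1$. Here $\underline x_2=3$, and the unique optimum $(\tilde x_1,3)$ has its offer strictly above its threshold. ∎

**Unimodal beliefs.** Under Assumptions 1 and 2, suppose $v$ is differentiable on $(0,w]$. Suppose $F$ has a continuous density $f$ on $[0,h]$ that is positive on $(0,h)$, nondecreasing on $[0,m]$ and nonincreasing on $[m,h]$. Then every $A_\kappa$ is single-peaked.

Indeed, $P'(x)=v(w-x)f(x)-v'(w-x)F(x)$. For $0<x<m$, we have $F(x)\le xf(x)$ and $v(w-x)\ge(w-x)v'(w-x)>xv'(w-x)$, so $P'(x)>0$. On $(m,h)$, the first product in $P'$ falls strictly and the second rises. Thus $A_\kappa$ rises strictly on $[0,m]$, is strictly concave on $[m,h]$, and falls strictly on $[h,w]$. ∎

Assumption 3 therefore covers the Beta$(2,4)$ beliefs in JR's figures. Their concavity assumption does not, since those beliefs give $P(0)=P'(0)=0<P(h)$.
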